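\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Osc}{\mathcal{O}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\qq}{\mathfrak{q}}
\newcommand{\Lap}{(-\Delta)^s}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}[1]{\smallskip\noindent\framebox{#1}\ }
\DeclareMathOperator{\dist}{dist}

\title{Fractional semilinear optimal control: sharp pointwise error estimates on quasi-uniform and graded meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
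\maketitle

\begin{abstract}
We consider a control-constrained optimal control problem for a semilinear equation involving the integral fractional Laplacian of order $s\in(0,1)$ on a bounded Lipschitz domain $\Omega\subset\R^n$, $n\ge2$. It is discretized with piecewise constant controls and continuous piecewise linear states on meshes that are quasi-uniform ($\mu=1$) or graded towards the boundary ($\mu>1$). We assume the no-gap second order sufficient condition and bounded data that are H\"older continuous in space with exponent larger than $1-s$. If $\Omega$ satisfies an exterior ball condition, we prove that the error in the control, state, and adjoint state at a point $x$ is at most $Ch(\dist(x,\partial\Omega)+h^\mu)^{s-1/\mu}$. On every Lipschitz domain we obtain the $L^q$-rates, $q\le2$, that this formula predicts, and first order in the interior maximum norm. Under the exterior ball condition the rates for the control are exact, logarithms included, if zero lies strictly between the control bounds and the adjoint state does not degenerate at the boundary. The main tool is a barrier principle for the Galerkin method that needs no angle condition.
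\end{abstract}

\noindent\textbf{Key words.} optimal control, integral fractional Laplacian, finite elements, pointwise error estimates, graded meshes, barrier functions.

\noindent\textbf{AMS subject classifications.} 35R11, 49M25, 65N15, 65N30.

\section{Introduction}
The subject of this paper is the accuracy, measured point by point, of a finite element scheme for an optimal control problem governed by a fractional semilinear partial differential equation (PDE). We fix $n\ge2$, $s\in(0,1)$, a bounded Lipschitz domain $\Omega\subset\R^n$, $\alpha>0$, and real numbers $\mathfrak a<\mathfrak b$. The problem is to minimize
\begin{equation}\label{eq:cost}
J(u,z)=\int_\Omega L(x,u(x))\dd x+\frac\alpha2\|z\|_{L^2(\Omega)}^2
\end{equation}
subject to
\begin{equation}\label{eq:state}
\Lap u+a(\cdot,u)=z\ \text{ in }\Omega,\qquad u=0\ \text{ in }\Omega^c,\qquad \mathfrak a\le z\le\mathfrak b\ \text{ a.e.\ in }\Omega .
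\end{equation}
Here $\Lap$ is the integral fractional Laplacian, with Fourier symbol $|\xi|^{2s}$. The hypotheses on $a$ and $L$ are given in section~\ref{sec:assumptions}.

The numerical analysis of this problem began with Ot\'arola \cite{Ot22}, following work on the linear--quadratic case \cite{DGO}. For piecewise constant controls and continuous piecewise linear states, the main theorem of \cite{Ot22} is the bound
\begin{equation}\label{eq:old}
\|\bar z-\bar z_h\|_{L^2(\Omega_h)}\lesssim h^{\min\{1,s+1/2-\epsilon\}}.
\end{equation}
Besides a second order sufficient condition, it requires $n\in\{2,3\}$, $s>n/4$, a smooth convex domain, quasi-uniform meshes, and a global Lipschitz-type bound on $a$. It also assumes that the discrete states are uniformly bounded. The sequel \cite{Ot23} extends the second order conditions to all $n$ and $s$, derives a nearly optimal bound for this scheme on Lipschitz polytopes, and treats the variational discretization on graded meshes. Bilinear and sparse problems are studied in \cite{BFOQ1,BFOQ2}. All these bounds for the control are in $L^2$, whereas for $s=1$ maximum norm bounds are classical \cite{ACT}.

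Pointwise information is scarce even for the linear equation. Local energy estimates are proved in \cite{BLN,FKM}, and pointwise estimates for a monotone, non-Galerkin scheme in \cite{HW}. Ot\'arola and Salgado \cite{OS} mention local maximum norm bounds for finite elements as an open problem. The closest result is due to Li and Wu \cite{LW}: the Ritz projection is stable in $L^\infty$, up to logarithms, for $s\le1/2$, quasi-uniform meshes, and domains with an exterior ball condition. Such a bound leads to the global rate $h^s$, up to logarithms, and does not show how the error decays away from $\partial\Omega$.

We determine this decay for the control problem. Let $\delta(x)=\dist(x,\Omega^c)$, let $\mu\ge1$ be the grading parameter of the meshes, and set
\begin{equation}\label{eq:rate}
\mathcal E_q(h)=\begin{cases}h&\text{if }\mu(s+1/q)>1,\\ h|\log h|^{1/q}&\text{if }\mu(s+1/q)=1,\\ h^{\mu(s+1/q)}&\text{if }\mu(s+1/q)<1.\end{cases}
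\end{equation}
Let $\bar z$ be a local solution that satisfies the second order sufficient condition of \cite{Ot22}, and let $\bar z_h$ be discrete local solutions that converge to it. In items (i)--(iv) the data are bounded and H\"older continuous in $x$ with exponent larger than $1-s$, and $n\ge2$, $s\in(0,1)$, and $\mu\ge1$ are arbitrary.
\begin{enumerate}
\item[(i)] \emph{Pointwise estimate:} If $\Omega$ satisfies a uniform exterior ball condition, then
\[
|\bar z-\bar z_h|+|\bar u-\bar u_h|+|\bar p-\bar p_h|\lesssim h\,(\delta+h^\mu)^{s-1/\mu}\quad\text{a.e.\ in }\Omega ,
\]
where $\bar u$ and $\bar p$ are the state and the adjoint state; see Theorem~\ref{thm:main}.
\item[(ii)] \emph{Lipschitz domains:} The $L^q$-error is $O(\mathcal E_q(h))$ for $1\le q\le2$. For $\mu=1$ and $q=2$ this is \eqref{eq:old} for all $n$ and $s$, with $\epsilon=0$ apart from a factor $|\log h|^{1/2}$ at $s=1/2$. For $\mu>2/(1+2s)$ the $L^2$-error is of first order.
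\item[(iii)] \emph{First order in the maximum norm:} On every Lipschitz domain the error is $O(h)$ on compact subsets. If $0\notin[\mathfrak a,\mathfrak b]$, then $\|\bar z-\bar z_h\|_{L^\infty(\Omega)}\lesssim h$.
\item[(iv)] \emph{Lower bounds:} Under the exterior ball condition, if $\mathfrak a<0<\mathfrak b$ and $|\bar p|\gtrsim\delta^s$ near some boundary point, no piecewise constant function approximates $\bar z$ in $L^q$ at a better rate than $\mathcal E_q(h)$, $1\le q\le\infty$; see Theorem~\ref{thm:lower}.
\item[(v)] \emph{Rough data:} Without H\"older continuity, the $L^2$-error is $O(h^{\min\{2s,1\}})$ for $\mu=1$ and $s\ne1/2$; see Theorem~\ref{thm:rough}. This recovers \eqref{eq:old} in its original range.
\end{enumerate}
We impose no growth condition on $a$, and the boundedness of the discrete states is proved rather than assumed. Throughout, $\partial L/\partial u$ is locally Lipschitz in $u$; in \cite{Ot22} this is listed for the adjoint estimates but not for \eqref{eq:old}.

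The proofs rest on a barrier principle (Theorem~\ref{thm:barrier}): Galerkin solutions are dominated, up to a constant, by slowly varying strict supersolutions on a slightly larger domain. Several of its ingredients have a history. Weighted norms and regularized Green functions go back to Natterer \cite{Na} and to Frehse and Rannacher \cite{FR}. The energy identity that we use is a two-function form of the ground state representation \cite{FLS}, and is related to Maz'ya's weighted positivity; see \cite{Ei} for the fractional case. We also use the domain translations of Savar\'e \cite{Sa} and of Borthagaray and Nochetto \cite{BN}, and an $L^1$ relative of the inverse estimate in \cite{FMP}. The control problem is treated by a linearization argument of the kind used for strong metric subregularity \cite{DR}.

Section~\ref{sec:prelim} collects the assumptions and some potential theory. Section~\ref{sec:ocp} concerns the continuous problem. In section~\ref{sec:fem} we prove the barrier principle and apply it to the state and adjoint equations. Section~\ref{sec:control} contains the error estimates for the control problem, and section~\ref{sec:lower} the lower bounds and an example.

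\section{Notation and preliminaries}\label{sec:prelim}
We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $h$ and of the point or function under consideration, and $A\approx B$ if $A\lesssim B\lesssim A$. The $L^2$ inner product is $(\cdot,\cdot)$, and a subscript $u$ denotes a derivative with respect to $u$. For $b\ge0$ and $x\in\Omega$, we let $|f|_{b,x}$ be the $C^b$-norm (the $L^\infty$-norm if $b=0$) of $y\mapsto f(x+\delta(x)y)$ on $B(0,1/2)$, and we set $\langle f\rangle_b=\sup_{x\in\Omega}|f|_{b,x}$.

\subsection{Assumptions}\label{sec:assumptions}
Fix $r\in[2,\infty)$ with $r>n/2s$. The functions $a,L:\Omega\times\R\to\R$ are Carath\'eodory and of class $C^2$ in $u$. The following two conditions are always in force.
\begin{enumerate}
\item[(A)] $a(\cdot,0)\in L^r(\Omega)$ and $a_u\ge0$. For every $\mathfrak m>0$, the functions $a_u$ and $a_{uu}$ are bounded, and Lipschitz in $u$ uniformly in $x$, on $\Omega\times[-\mathfrak m,\mathfrak m]$.
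\item[(B)] $L(\cdot,0)\in L^1(\Omega)$, $L_u(\cdot,0)\in L^r(\Omega)$, and $L_{uu}$ is bounded on each set $\Omega\times[-\mathfrak m,\mathfrak m]$.
\end{enumerate}
Fix also $\vartheta\in(1-s,1)$. The next condition is used only where we say so.
\begin{enumerate}
\item[(C)] $\sup_{|u|\le\mathfrak m}\langle F(\cdot,u)\rangle_\vartheta<\infty$ for $F\in\{a,a_u,L_u\}$ and every $\mathfrak m>0$.
\end{enumerate}
It holds if these functions are bounded in $C^\vartheta(\bar\Omega)$, locally uniformly in $u$. We choose $\nu$ and $\beta$ such that
\[
0<\nu<\min\{1-s,\vartheta+s-1\},\qquad \beta=1+s+\nu .
\]
Thus $\nu<s$ and $\beta<\min\{2,\vartheta+2s\}$. Finally, we set $\qq=\infty$ if $\Omega$ satisfies a uniform exterior ball condition (for instance, if it is convex or $C^{1,1}$), and $\qq=2$ otherwise.

\subsection{Function spaces and Green operators}
Let $D$ be a bounded Lipschitz domain and $\rho=\dist(\cdot,D^c)$. The space $\tilde H^s(D)$ consists of the functions in $H^s(\R^n)$ that vanish outside $D$. We set
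\[
\A(v,w)=\iint_{\R^n\times\R^n}(v(x)-v(y))(w(x)-w(y))k(x,y)\dd x\dd y,\qquad \|v\|_s^2=\A(v,v),
\]
where $k(x,y)=\frac12C(n,s)|x-y|^{-n-2s}$ and $C(n,s)$ is the normalization constant of $\Lap$. The exterior cone property gives
\begin{equation}\label{eq:hardy}
\Lap 1_D\approx\rho^{-2s}\ \text{ in }D,\qquad\text{and hence}\qquad \|\rho^{-s}v\|_{L^2(D)}\lesssim\|v\|_s\quad\forall v\in\tilde H^s(D).
\end{equation}
The Green operator is defined by $G_Df\in\tilde H^s(D)$ and $\A(G_Df,v)=(f,v)$ for all $v\in\tilde H^s(D)$. We put $G=G_\Omega$ and $\tau_D=G_D1$. The word \emph{harmonic} refers to $\Lap$. We use the following known facts; see \cite{La,BGR,BB} for (P1)--(P3).
\begin{enumerate}
\item[(P1)] $G_D$ has a positive symmetric kernel that increases with $D$, is harmonic off the diagonal, and is bounded by the Riesz kernel $c|x-y|^{2s-n}$. If $f\in L^r(D)$, then $G_Df\in C(\R^n)$. Moreover, $\tau_{B(x,R)}=c(R^2-|\cdot-x|^2)_+^s$.
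\item[(P2)] If $\phi\ge0$ in $\R^n$ and $\phi$ is harmonic in $B(x,R)$, then $|\nabla^i\phi(x)|\lesssim R^{-i}\phi(x)$ for $i=1,2$, and $\phi\approx\phi(x)$ in $B(x,R/2)$.
\item[(P3)] If $\phi\ge0$ is bounded in $\R^n$ and smooth in $D$, and $g=\Lap\phi\ge0$ in $D$, then $G_Dg\le\phi$ and
\[
\int_{|y-x|>R}\phi(y)|x-y|^{-n-2s}\dd y\lesssim R^{-2s}\phi(x)\qquad\text{whenever }B(x,R)\subset D .
\]
\item[(P4)] The Green function of the exterior of a ball $B$ is at most $C\dist(x,B)^s\dist(y,B)^s|x-y|^{-n}$ for $x,y$ in a bounded set. This follows from the formula for the ball \cite{BGR} by the Kelvin transform \cite{BZ}.
\item[(P5)] If $0\le b<1$ and $0<b'<b+2s$, then \cite[Corollaries 2.4 and 2.5]{RS}
\[
\|w\|_{C^{b'}(B(0,\frac12))}\lesssim\|\Lap w\|_{C^b(B(0,\frac34))}+\|w\|_{L^\infty(B(0,\frac34))}+\int_{\R^n}\frac{|w(y)|\dd y}{(1+|y|)^{n+2s}} .
\]
\end{enumerate}

\subsection{Regular supersolutions}
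Let $\ell$ be a $1$-Lipschitz function on $D$ with $0<\ell\le\rho$. A bounded function $\phi$ that vanishes outside $D$ is called \emph{$\ell$-regular} if, in $D$, it is smooth and positive and
\[
\Lap\phi\ge0,\qquad \ell|\nabla\phi|+\ell^2|\nabla^2\phi|\le C_0\phi .
\]
The constant $C_0$ is fixed once and for all by Lemma~\ref{lem:regular}. Positive combinations of $\ell$-regular functions are $\ell$-regular. For an $\ell$-regular $\phi$, integration of the gradient bound and Taylor's formula give
\begin{equation}\label{eq:harnack}
\phi\approx\phi(x)\ \text{ in }B(x,\tfrac34\ell(x)),\qquad \Lap\phi(x)\lesssim\ell(x)^{-2s}\phi(x),\qquad x\in D .
\end{equation}
Fix $\chi\in C_0^\infty(B(0,2))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,1)$, and put $\chi_{y,R}=\chi((\cdot-y)/R)$.

\begin{lemma}[examples]\label{lem:regular}
For a suitable $C_0=C_0(n,s)$, the functions $1_D$ and $\tau_D$ are $\rho$-regular. If $8R\le\rho(y)$, then $G_D\chi_{y,R}$ is $\ell$-regular for $\ell=\min\{\rho,|\cdot-y|+R\}$.
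\end{lemma}
\begin{proof}
The claim for $1_D$ is clear. The function $\tau_D-\tau_{B(x,\rho(x))}$ is nonnegative, and harmonic in $B(x,\rho(x))$, so (P1) and (P2) give the claim for $\tau_D$. Let $\phi=G_D\chi_{y,R}$. If $|x-y|\ge3R$, then $\phi$ is harmonic in $B(x,\ell(x)/4)$ and (P2) applies. If $|x-y|<3R$, let $U$ be the Riesz potential of $\chi_{y,R}$. Then $|\nabla^iU|\lesssim R^{2s-i}$, and $U-\phi$ is harmonic in $D$ with $0\le U-\phi\le U$. Hence $|\nabla^i\phi(x)|\lesssim R^{2s-i}$. On the other hand, $\phi(x)\ge G_{B(y,8R)}\chi_{y,R}(x)\gtrsim R^{2s}$.
\end{proof}

\subsection{Enlarged domains and boundary layers}
There is a smooth, compactly supported vector field whose component along the outer normal is at least $c>0$ a.e.\ on $\partial\Omega$ \cite[Lemma 1.5.1.9]{Gr}. Let $F_t$ be its flow. In a chart where $\Omega=\{x_n<\varphi(x')\}$, the function $x_n-\varphi(x')$ grows at a rate bounded from below along trajectories near $\partial\Omega$. Hence there is $t_0>0$ such that
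\begin{equation}\label{eq:flow}
\dist\big(F_{t'}(\Omega),F_t(\Omega)^c\big)\gtrsim t-t',\qquad -t_0\le t'<t\le t_0 .
\end{equation}
From now on $D=F_t(\Omega)$ for some $t\in[0,t_0]$. These domains are uniformly Lipschitz, and they satisfy a uniform exterior ball condition if $\Omega$ does. All constants below are independent of $t$. Since $|F_t(x)-x|\lesssim t$, we have $\rho\approx\delta+t$ in $\bar\Omega$.

The letters $d,d'$ denote integer powers of $2$ not exceeding $2\operatorname{diam}D$. We set
\[
S_d=\{x\in D:\ d/2<\rho(x)\le d\},\qquad [g]_d=d^{-1/\qq}\|g\|_{L^\qq(S_d)},
\]
and note that $|S_d|\lesssim d$ and $|S_d\cap B(x,R)|\lesssim dR^{n-1}$.

\begin{lemma}[layer estimate]\label{lem:layer}
If $s-1\le\sigma\le s$, then
\begin{equation}\label{eq:layer}
\sup_d d^{-\sigma}[G_Dg]_d\lesssim\sum_{d}d^{2s-\sigma}[g]_{d}.
\end{equation}
In particular, $[\tau_D]_d\lesssim d^s$.
\end{lemma}
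\begin{proof}
Since $d^{s-\sigma}(d')^{1-s+\sigma}\le d+d'$, it suffices to show, for $g\ge0$ supported in $S_{d'}$, that
\begin{equation}\label{eq:layer2}
[G_Dg]_d\lesssim d^s(d')^{s+1}(d+d')^{-1}[g]_{d'} .
\end{equation}
The bound for $\tau_D$ is the case $g=1$, $\sigma=s$ of \eqref{eq:layer}.

\step1 Let $\qq=\infty$. We claim that $G_D(x,y)\lesssim\rho(x)^s|x-y|^{s-n}$. For $|x-y|\le\rho(x)$ this follows from (P1). Otherwise we compare with the exterior of a ball that touches $\partial D$ at a point nearest to $x$, and use (P4). By symmetry, $\rho(x)$ can be replaced by $\rho(y)$. For $x\in S_d$, summation over dyadic annuli around $x$ gives $\int_{S_{d'}}|x-y|^{s-n}\dd y\lesssim d'(d+d')^{s-1}$. Thus $G_D1_{S_{d'}}\lesssim\min\{d,d'\}^sd'(d+d')^{s-1}$ on $S_d$, which is \eqref{eq:layer2}.

\step2 Let $\qq=2$. We must bound the norm of $1_{S_d}G_D1_{S_{d'}}$ on $L^2$ by $C(dd')^{s+1/2}(d+d')^{-1}$. By symmetry we may assume $d\le d'$. By \eqref{eq:hardy} this norm is at most $C(dd')^s$, so we may even assume $d\le cd'$ with $c$ small.

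Let $\tilde g$ be the mollification of $g$ with radius $d'/8$, and $v=G_D\tilde g$. Property (P2), applied to $G_D(x,\cdot)$, gives $G_Dg\lesssim v$ on $S_d$. By \eqref{eq:hardy}, $\|v\|_s\lesssim(d')^s\|g\|_{L^2}$. By \eqref{eq:flow} there is $t\approx d$ such that $v_t=v\circ F_t$ belongs to $\tilde H^s(D)$ and vanishes on $S_d$. A change of variables gives $\|v_t\|_s^2\le(1+Ct)\|v\|_s^2$ and
\[
(\tilde g,v-v_t)=(\hat g,v),\qquad \hat g=\tilde g-(\tilde g\circ F_{-t})\det\nabla F_{-t}.
\]
The function $\hat g$ is supported where $\rho\lesssim d'$, and $\|\hat g\|_{L^2}\lesssim t\|\tilde g\|_{H^1}\lesssim(d/d')\|g\|_{L^2}$. Using \eqref{eq:hardy} again,
\[
\|v-v_t\|_s^2=\|v_t\|_s^2-\|v\|_s^2+2(\tilde g,v-v_t)\lesssim d\,(d')^{2s-1}\|g\|_{L^2}^2 .
\]
Therefore $\|v\|_{L^2(S_d)}\lesssim d^s\|v-v_t\|_s\lesssim d^{s+1/2}(d')^{s-1/2}\|g\|_{L^2}$, as required.
\end{proof}

\section{The optimal control problem}\label{sec:ocp}
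Let $\Z_{ad}=\{z\in L^2(\Omega):\mathfrak a\le z\le\mathfrak b\}$, and let $\Pi$ be the projection of $\R$ onto $[\mathfrak a,\mathfrak b]$. For $z\in\Z_{ad}$, the state equation has a unique solution $u=\mathcal Sz\in\tilde H^s(\Omega)\cap L^\infty(\Omega)$ \cite[Theorem 3.1]{Ot22}. We put $j(z)=J(\mathcal Sz,z)$. Local solutions are understood in the sense of $L^2(\Omega)$.

\subsection{Optimality conditions}
A local solution $\bar z$, its state $\bar u$, and its adjoint state $\bar p\in\tilde H^s(\Omega)\cap L^\infty(\Omega)$ satisfy \cite[section 4.2]{Ot22}
\begin{equation}\label{eq:os}
\bar u=G\big(\bar z-a(\cdot,\bar u)\big),\qquad \bar p=G\big(L_u(\cdot,\bar u)-a_u(\cdot,\bar u)\bar p\big),\qquad \bar z=\Pi(-\bar p/\alpha).
\end{equation}
Define the bounded functions $\bar a=a_u(\cdot,\bar u)$ and $\bar c=L_{uu}(\cdot,\bar u)-\bar p\,a_{uu}(\cdot,\bar u)$. For $v\in L^2(\Omega)$ let $y_v$ solve $y_v=G(v-\bar ay_v)$. Then $j''(\bar z)v^2=\alpha\|v\|_{L^2}^2+(\bar cy_v,y_v)$. The critical cone $C_{\bar z}$ consists of all $v\in L^2(\Omega)$ such that $v\ge0$ where $\bar z=\mathfrak a$, $v\le0$ where $\bar z=\mathfrak b$, and $v=0$ where $\bar p+\alpha\bar z\neq0$. The second order sufficient condition is
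\begin{equation}\label{eq:ssc}
j''(\bar z)v^2>0\qquad\forall v\in C_{\bar z}\setminus\{0\}.
\end{equation}
Conditions \eqref{eq:os} and \eqref{eq:ssc} imply that $\bar z$ is a strict local solution. This is \cite[Theorem 4.1]{Ot23}, which is stated for polytopes but whose proof does not use the shape of $\Omega$. Our error estimates do not depend on this fact.

\subsection{Regularity estimates}
\begin{lemma}[linear equation]\label{lem:schauder}
If $0\le b<1$ and $0<b'<b+2s$, then $|Gf|_{b',x}\lesssim\langle f\rangle_b\,\tau_\Omega(x)$ for all $x\in\Omega$.
\end{lemma}
\begin{proof}
Apply (P5) to $w(y)=Gf(x+\delta(x)y)$. The first term on the right is at most $C\delta(x)^{2s}\langle f\rangle_b$, and $\delta^{2s}\lesssim\tau_\Omega$ by (P1). Since $|Gf|\le\langle f\rangle_0\tau_\Omega$, the other two terms are controlled by \eqref{eq:harnack} and (P3).
\end{proof}

\begin{proposition}[optimal variables]\label{pro:reg}
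If \textup{(C)} holds, then the two loads $f$ in \eqref{eq:os} satisfy $\langle f\rangle_\vartheta<\infty$. Consequently, $|\bar u|_{\beta,x}+|\bar p|_{\beta,x}\lesssim\tau_\Omega(x)$.
\end{proposition}
\begin{proof}
The loads are bounded. If they have finite $\langle\cdot\rangle_b$, then Lemma~\ref{lem:schauder} shows that $\bar u$ and $\bar p$ have finite $\langle\cdot\rangle_{b'}$ for $b'=\min\{b+s,\vartheta\}$. The same then holds for the loads, by (C) and the local Lipschitz continuity of $\Pi$, $a$, $a_u$, and $L_u$ in $u$. We reach $b=\vartheta$ in finitely many steps.
\end{proof}

\section{Finite element approximation of fractional PDEs}\label{sec:fem}
\subsection{The discrete setting}
Fix $\mu\ge1$ and define on $\R^n$
\[
\hh=\tfrac18h(\delta+h^\mu)^{1-1/\mu}.
\]
This function is Lipschitz with constant $1/8$. Let $\{\T_h\}$ be a shape regular family of conforming simplicial meshes of open polytopes $\Omega_h\subset\Omega$ such that
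\begin{equation}\label{eq:mesh}
h_T:=\operatorname{diam}T\approx\hh(x)\quad\text{for }x\in T\in\T_h,\qquad\quad \delta\lesssim h^\mu\quad\text{in }\Omega\setminus\Omega_h .
\end{equation}
For $\mu=1$ these are quasi-uniform meshes, as in \cite{Ot22}. For $\mu>1$ they are the graded meshes of \cite{AB}.

The space $\V_h$ consists of the continuous functions on $\R^n$ that are affine on each element and vanish outside $\Omega_h$. The operator $I_h$ into $\V_h$ interpolates at the interior nodes. The function $P_hf$ is the mean of $f$ on each element, and is zero in $\Omega\setminus\Omega_h$. We define $G_hf\in\V_h$ and $R_h\eta\in\V_h$ by
\[
\A(G_hf,v)=(f,v),\qquad \A(R_h\eta,v)=\A(\eta,v)\qquad\forall v\in\V_h ,
\]
so that $G_h=R_hG$. For $x\in\Omega$ we set
\[
\zeta^*(x)=\|\zeta\|_{L^\infty(B(x,\hh(x)))},\qquad \Osc v(x)=\int_{\R^n}|v(y)-v(x)|k_h(x,y)\dd y,
\]
where $k_h(x,y)=\hh(x)^{2s}(\hh(x)+|x-y|)^{-n-2s}$. The integral of $k_h(x,\cdot)$ is a constant.

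\begin{lemma}[inverse estimate]\label{lem:inverse}
If $v\in\V_h$ and $\zeta\in\tilde H^s(\Omega)\cap L^\infty(\Omega)$, then
\[
|\A(v,\zeta)|\lesssim\int_\Omega\hh^{-2s}\zeta^*\,\Osc v .
\]
\end{lemma}
\begin{proof}
Let $\Psi(y)=\sup_{\epsilon>0}\big|\int_{|y'-y|>\epsilon}(v(y)-v(y'))k(y,y')\dd y'\big|$. Truncating the kernel in $\A$ shows that $|\A(v,\zeta)|\le2\int_\Omega|\zeta|\Psi$.

Fix $x\in\Omega$ and $R=\hh(x)$. A bounded number of elements meet $B(x,2R)$, and they have diameter comparable to $R$. On each of them, norm equivalence gives $R|\nabla v|\lesssim|T|^{-1}\int_T|v-v(x)|\lesssim\Osc v(x)$. Hence $v$ is Lipschitz on $B(x,2R)$ with constant $CR^{-1}\Osc v(x)$.

For $y\in B(x,R)$, let $R_y$ be the minimum of $R$ and the distance from $y$ to the faces of the mesh. Since $v$ is affine in $B(y,R_y)$, this ball does not contribute to $\Psi(y)$. Therefore
\[
\Psi(y)\lesssim\Big(R^{-1}\int_{R_y}^Rt^{-2s}\dd t+R^{-2s}\Big)\Osc v(x)\lesssim R^{-s}R_y^{-s}\Osc v(x).
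\]
As $s<1$, we obtain $R^{-n}\int_{B(x,R)}\Psi\lesssim R^{-2s}\Osc v(x)$. Finally, for each $y\in\Omega$, the integral of $\hh(x)^{-n}$ over $\{x\in\Omega:|x-y|<\hh(x)\}$ is bounded from below, because this set contains $\Omega\cap B(y,\hh(y)/2)$. Fubini's theorem concludes the proof.
\end{proof}

\subsection{A barrier principle}
Let $K\ge1$ be a large parameter, and let $h$ be so small that $(Kh)^\mu\le t_0$. We set
\[
D=F_{(Kh)^\mu}(\Omega),\qquad \rho=\dist(\cdot,D^c),\qquad \lambda=h\rho^{-1/\mu},\qquad V=\lambda^{1+\nu}\rho^{-2s}.
\]
Until $K$ is fixed, hidden constants do not depend on it unless we write $\lesssim_K$. In $\bar\Omega$ we have
\begin{equation}\label{eq:scales}
\rho\approx\delta+(Kh)^\mu,\qquad \hh/\rho\lesssim\lambda\lesssim K^{-1}.
\end{equation}

\begin{theorem}[barrier principle]\label{thm:barrier}
There are constants $\Lambda$ and $K_0$ such that the following holds for $K\ge K_0$. Let $\phi$ be $\rho$-regular, and assume that $g=\Lap\phi$ satisfies $g\ge\Lambda V\phi$ in $\Omega$. If $f\in L^\infty(\Omega)$ and $\eta\in\tilde H^s(\Omega)\cap L^\infty(\Omega)$ satisfy
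\[
|f|\le g,\qquad \eta^*\le\hh^s\rho^sg\qquad\text{in }\Omega,
\]
then $|G_hf|+|R_h\eta|\lesssim_K\phi$ in $\Omega$.
\end{theorem}
\begin{proof}
In steps 1--3, $v$ is an arbitrary nonzero element of $\V_h$. Put $w=v/\phi$ in $\Omega$ and $w=0$ elsewhere. Choose $x_0\in\Omega_h$ with $|w(x_0)|=M:=\max|w|$, and set $\rho_0=\rho(x_0)$.

\step1 \emph{A regularized Green function.} Let $R_i=2^{-i}\rho_0/8$, and let $N\ge0$ be the first index with $R_N\le Kh\rho_0^{1-1/\mu}$. By \eqref{eq:scales}, $\kappa:=R_N\approx Kh\rho_0^{1-1/\mu}$. Define
\[
g_0=\sum_{i=0}^N\kappa R_i^{-n-1}\chi_{x_0,R_i},\qquad \psi=G_Dg_0,\qquad \ell=\min\{\rho,|\cdot-x_0|+\kappa\},\qquad \varepsilon=\hh/\ell .
\]
Both $\phi$ and $\psi$ are $\ell$-regular, the latter by Lemma~\ref{lem:regular}. We have $\int g_0\lesssim1$, and (P1) gives
\begin{equation}\label{eq:psi}
\psi\lesssim\sum_{i=0}^N\frac{\kappa}{R_i}(|\cdot-x_0|+R_i)^{2s-n}\lesssim(|\cdot-x_0|+\kappa)^{2s-n}.
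\end{equation}
By (P3) and \eqref{eq:harnack},
\begin{equation}\label{eq:mass}
\int_\Omega g\psi\le\int_Dg_0\,G_Dg\le\int_Dg_0\phi\lesssim\phi(x_0).
\end{equation}
Let $B_0=B(x_0,R_0)$. In $\Omega\setminus B_0$ we have $\ell\approx\rho$, so that $\varepsilon\lesssim\lambda$ and $\varepsilon^{1+\nu}\ell^{-2s}\phi\lesssim\Lambda^{-1}g$. In $\Omega\cap B_0$ we have $\ell=|\cdot-x_0|+\kappa$, $\varepsilon\lesssim\kappa/(K\ell)$, and $g_0\gtrsim\kappa\ell^{-n-1}$, so that $\varepsilon\ell^{-2s}\psi\lesssim K^{-1}g_0$ by \eqref{eq:psi}. Hence, in all of $\Omega$,
\begin{equation}\label{eq:small}
\varepsilon\lesssim K^{-1},\qquad \varepsilon^{1+\nu}\ell^{-2s}\phi\psi\lesssim(\Lambda^{-1}+K^{-1})(g\psi+g_0\phi).
\end{equation}

\step2 \emph{An energy identity.} With subscripts for the values at $x$ and $y$, direct expansion shows that
\begin{multline*}
2(\phi_xw_x-\phi_yw_y)(\psi_xw_x-\psi_yw_y)=(\phi_x\psi_y+\phi_y\psi_x)(w_x-w_y)^2\\
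+(\phi_x-\phi_y)(\psi_xw_x^2-\psi_yw_y^2)+(\psi_x-\psi_y)(\phi_xw_x^2-\phi_yw_y^2).
\end{multline*}
We integrate against $k$. All terms converge absolutely, since $w$ is Lipschitz with compact support in $D$, and $\phi,\psi$ are bounded and smooth in $D$. With
\[
\Gamma(x)^2=\tfrac12\int_{\R^n}(\phi_x\psi_y+\phi_y\psi_x)(w_x-w_y)^2k(x,y)\dd y
\]
we obtain
\begin{equation}\label{eq:identity}
\A(v,\psi w)=\int_{\R^n}\Gamma^2+\frac12\int_\Omega(g\psi+g_0\phi)w^2=:\mathcal N^2 .
\end{equation}
Let $T$ be an element containing $x_0$. By \eqref{eq:scales}, $K^{-\mu}\lesssim h_T/\kappa\lesssim K^{-1}$. For large $K$ we thus have $g_0\ge\kappa^{-n}$ and $\phi\approx\phi(x_0)$ on $T$. Since $\int_Tv^2\gtrsim h_T^nv(x_0)^2$, it follows that $\phi(x_0)M^2\lesssim_K\mathcal N^2$.

\step3 \emph{Superapproximation.} Let $x\in\Omega$; functions without an argument are evaluated at $x$. For $|y-x|\le\ell/2$ we have $|\phi(y)-\phi(x)|\lesssim(|x-y|/\ell)^{s+\nu}\phi$, because $s+\nu<1$. We use (P3) for the remaining $y$. As $s+\nu<2s$, this gives $\Osc\phi\lesssim\varepsilon^{s+\nu}\phi$, and in particular $\int\phi(y)k_h(x,y)\dd y\lesssim\phi$. The same holds for $\psi$. Write
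\[
\phi_yw_y-\phi_xw_x=\phi_y(w_y-w_x)+w_x(\phi_y-\phi_x),
\]
and apply the Cauchy--Schwarz inequality to the first term. Doing the same for $\psi$, we find
\begin{equation}\label{eq:osc}
\Osc v\lesssim\phi\,\xi,\qquad \Osc(\psi w)\lesssim\psi\,\xi,\qquad \xi:=\hh^s(\phi\psi)^{-1/2}\Gamma+\varepsilon^{s+\nu}|w| .
\end{equation}
Let $\Theta=I_h(\psi w)$ and $\zeta=\psi w-\Theta$. Note that $\psi w=\omega v$ with $\omega=\psi/\phi$. If $K$ is large, an element $T$ that meets $B(x,\ell/4)$ lies in $B(x,\ell/2)$, where $|\nabla^i\omega|\lesssim\ell^{-i}\omega(x)$ for $i=1,2$. Since $v$ is affine on $T$, the interpolation error bound and norm equivalence yield
\begin{equation}\label{eq:super}
\|\zeta\|_{L^\infty(T)}\lesssim\omega(x)\frac{h_T}{\ell}\Big(\frac{h_T}{\ell}|v(x)|+\frac1{|T|}\int_T|v-v(x)|\Big).
\end{equation}
For the elements that meet $B(x,\hh)$, this gives $\zeta^*\lesssim\omega\varepsilon(\varepsilon|v|+\Osc v)\lesssim\varepsilon\psi\xi$. By Lemma~\ref{lem:inverse}, \eqref{eq:osc}, and \eqref{eq:small},
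\[
|\A(v,\zeta)|\lesssim\int_\Omega\hh^{-2s}\varepsilon\phi\psi\xi^2\lesssim\int_\Omega\big(\varepsilon\Gamma^2+\varepsilon^{1+2\nu}\ell^{-2s}\phi\psi w^2\big)\lesssim(\Lambda^{-1}+K^{-1})\mathcal N^2 .
\]
We choose $\Lambda$ and $K_0$ so large that $|\A(v,\zeta)|\le\mathcal N^2/2$. Then \eqref{eq:identity} gives
\begin{equation}\label{eq:core}
\phi(x_0)M^2\lesssim_K\mathcal N^2\le2\A(v,\Theta).
\end{equation}

\step4 \emph{The data.} We have $|\Theta|+|\zeta|\lesssim M\psi$. If $v=G_hf$, then $\A(v,\Theta)=(f,\Theta)\lesssim M\phi(x_0)$ by \eqref{eq:mass}, and \eqref{eq:core} gives $M\lesssim_K1$.

For $v=R_h\eta$ we need a bound for $\Osc\zeta(x)\lesssim|\zeta(x)|+\int|\zeta(y)|k_h(x,y)\dd y$. By (P3), the region $|y-x|>\ell/4$ contributes at most $C\varepsilon^{2s}M\psi$. Let $T$ meet $B(x,\ell/4)$. For every $y\in T$ we have $h_T\lesssim\hh(x)+|x-y|$. Hence the values of $k_h(x,\cdot)$ on $T$ are comparable, and $(h_T/\ell)^2\lesssim\ell^{-s}(\hh(x)+|x-y|)^s$. By \eqref{eq:super}, these elements together contribute at most $C\omega(\varepsilon^s|v|+\Osc v)$. With \eqref{eq:osc} we conclude that
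\[
\Osc\Theta\le\Osc(\psi w)+\Osc\zeta\lesssim\hh^s(\psi/\phi)^{1/2}\Gamma+\varepsilon^sM\psi .
\]
Lemma~\ref{lem:inverse} and the hypothesis on $\eta$ now give
\[
\A(v,\Theta)=\A(\eta,\Theta)\lesssim\int_\Omega\rho^sg(\psi/\phi)^{1/2}\Gamma+M\int_\Omega(\rho/\ell)^sg\psi .
\]
Recall from \eqref{eq:harnack} that $\rho^{2s}g\lesssim\phi$. By \eqref{eq:mass}, the first integral is at most $C\phi(x_0)^{1/2}\mathcal N$, and the part of the second integral outside $B_0$ is at most $C\phi(x_0)$. By \eqref{eq:psi}, the part inside $B_0$ is at most $C\rho_0^{-s}\phi(x_0)\int_{B_0}|x-x_0|^{s-n}\dd x\lesssim\phi(x_0)$. Thus \eqref{eq:core} yields $\mathcal N^2\lesssim_K\phi(x_0)^{1/2}\mathcal N$, and then $M\lesssim_K1$.
\end{proof}

\subsection{Error estimates}
By Vitali's lemma there are finitely many balls $B_i=B(x_i,r_i)$, with $x_i\in\Omega$ and $r_i=\rho(x_i)/16$, such that the balls $B(x_i,r_i/2)$ cover $\Omega$ and the balls $B(x_i,r_i/10)$ are disjoint. Each ball $B(x_i,2r_i)$ meets a bounded number of the others, and these have comparable radii. For large $K$, every element lies in some $B_i$. For $f\in L^\infty(\Omega)$ we define
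\[
f^\sharp=\sum_i\|f\|_{L^\infty(\Omega\cap B_i)}\chi_{x_i,r_i},\qquad \|f\|_{X^\sigma}=\sup_dd^{-\sigma}[f^\sharp]_d .
\]
The function $f^\sharp$ is supported where $\rho\gtrsim(Kh)^\mu$, and $|f|,|P_hf|\le f^\sharp$ in $\Omega$. By bounded overlap, $\|f^\sharp\|_{X^\sigma}\lesssim\|f\|_{X^\sigma}$. If $\phi$ is $\rho$-regular and $b\in\R$, then $(\rho^b\phi)^\sharp\lesssim\rho^b\phi$ in $D$. H\"older's inequality gives
\begin{equation}\label{eq:embed}
\|f\|_{L^q(\Omega\cap S_d)}\lesssim d^{\sigma+1/q}\|f\|_{X^\sigma}\quad(1\le q\le\qq),\qquad \|f\|_{L^\infty(\{\delta>\epsilon\})}\le C_\epsilon\|f\|_{X^\sigma}.
\end{equation}

\begin{proposition}[weighted stability]\label{pro:stab}
Let $K$ be sufficiently large and $s-1\le\sigma\le s$. If $g\in L^\infty(\Omega)$, $|f|\le g$, and $\eta\in\tilde H^s(\Omega)$ satisfies $\eta^*\le\hh^s\rho^sg$ in $\Omega$, then
\[
\|G_hf\|_{X^\sigma}+\|R_h\eta\|_{X^\sigma}\lesssim_K\sum_dd^{2s-\sigma}[g^\sharp]_d .
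\]
\end{proposition}
\begin{proof}
We may assume $g\ne0$. Define $f_0=g$, $\phi_m=G_Df_m^\sharp$, and $f_{m+1}=\Lambda V\phi_m|_\Omega$ for $m\ge0$. Each $\phi_m$ is $\rho$-regular by Lemma~\ref{lem:regular}. Let $A_m=\sup_dd^{-\sigma}[\phi_m]_d$. By Lemma~\ref{lem:layer}, $A_0\lesssim\sum_dd^{2s-\sigma}[g^\sharp]_d$ and
\[
A_{m+1}\lesssim\Lambda\sum_{d\gtrsim(Kh)^\mu}(hd^{-1/\mu})^{1+\nu}d^{-\sigma}[\phi_m]_d\lesssim\Lambda K^{-1}A_m .
\]
For large $K$ we get $A_{m+1}\le A_m/2$. By \eqref{eq:harnack}, the coefficients of $\sum_mf_m^\sharp$ are then finite. Thus $\phi=\sum_m\phi_m$ is a positive combination of finitely many of the functions $G_D\chi_{x_i,r_i}$, and so it is $\rho$-regular. In $\Omega$ we have $\Lap\phi=\sum_mf_m^\sharp\ge g+\Lambda V\phi$. Theorem~\ref{thm:barrier} gives $|G_hf|+|R_h\eta|\lesssim_K\phi$, and $\|\phi\|_{X^\sigma}\lesssim A_0$.
\end{proof}

We now \emph{fix} $K$ so large that the above results hold and that $\Lap1_D\ge\Lambda V$ in $\Omega$. The latter is possible by \eqref{eq:hardy} and \eqref{eq:scales}. From now on, $\rho\approx\delta+h^\mu$ and $\hh/\rho\approx\lambda$ in $\Omega$, and $\sigma:=s-1/\mu\in[s-1,s)$.

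\begin{theorem}[projection errors]\label{thm:ritz}
If $u=Gf$ with $\langle f\rangle_\vartheta<\infty$, then
\[
\|u-R_hu\|_{X^\sigma}+\|u-P_hu\|_{X^\sigma}\lesssim h\langle f\rangle_\vartheta .
\]
\end{theorem}
\begin{proof}
Let $\langle f\rangle_\vartheta=1$ and $\eta=u-I_hu$. We claim that, in $\Omega$,
\begin{equation}\label{eq:interp}
\eta^*\lesssim\lambda^{\beta}\tau_D,\qquad |u-P_hu|\lesssim\lambda\tau_D .
\end{equation}
Let $C_1$ be a large constant. If $\delta(x)>C_1h^\mu$, the elements that meet $B(x,\hh(x))$ lie in $B(x,\delta(x)/2)\subset\Omega_h$. Then \eqref{eq:interp} follows from Lemma~\ref{lem:schauder} with $b'=\beta$, standard interpolation bounds, and $\tau_\Omega\le\tau_D$. If $\delta(x)\le C_1h^\mu$, then $\lambda(x)\approx1$ and these elements lie in $B(x,\rho(x)/2)$. In this case we use $|u|\le\tau_D$ and \eqref{eq:harnack}.

Since $[\tau_D]_d\lesssim d^s$, we have $\|\lambda\tau_D\|_{X^\sigma}\lesssim h$. This controls $\eta$ and $u-P_hu$. Moreover, $\eta^*\le\hh^s\rho^sg$ with $g=CV\tau_D$, so Proposition~\ref{pro:stab} gives
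\[
\|R_h\eta\|_{X^\sigma}\lesssim\sum_{d\gtrsim h^\mu}d^{s+1/\mu}(hd^{-1/\mu})^{1+\nu}d^{-2s}d^s=h\sum_{d\gtrsim h^\mu}(hd^{-1/\mu})^\nu\lesssim h .
\]
It remains to note that $u-R_hu=\eta-R_h\eta$.
\end{proof}

For square integrable loads we use the usual duality argument.

\begin{proposition}[rough loads]\label{pro:rough}
Let $\mu=1$, $s\ne1/2$, and $\theta=\min\{s,1/2\}$. If $u=Gf$ with $f\in L^2(\Omega)$, then $\|u-R_hu\|_{L^2(\Omega)}+\|u-P_hu\|_{L^2(\Omega)}\lesssim h^{2\theta}\|f\|_{L^2(\Omega)}$.
\end{proposition}
\begin{proof}
Let $\|f\|_{L^2}=1$. By \cite[Theorem 1.1]{BN}, $u$ is bounded in $B^{s+\theta}_{2,\infty}(\R^n)=(H^s,H^{s+1})_{\theta,\infty}$. Interpolation between $H^s$ and $H^{s+1}$ gives $\|u-u\circ F_t\|_{H^s}\lesssim t^\theta$. Let $w$ be the mollification of $u\circ F_t$ with radius $h$, where $t=Ch$. For large $C$, \eqref{eq:flow} shows that $w$ is supported in $\Omega_h$. We have $\|u-w\|_s\lesssim h^\theta$, and $\|w\|_{H^i}\lesssim h^{s+\theta-i}$ for each $i\ge2$. Hence $\|w-I_hw\|_{H^i}\lesssim h^{s+\theta-i}$ for $i=0,1$, and so $\|u-R_hu\|_s\le\|u-I_hw\|_s\lesssim h^\theta$. The Aubin--Nitsche argument doubles this rate. Finally, since $u=0$ in $\Omega^c$,
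\[
\|u-P_hu\|_{L^2(\Omega)}^2\lesssim h^{-n}\int_{|y|\le Ch}\|u-u(\cdot+y)\|_{L^2(\R^n)}^2\dd y\lesssim h^{4\theta}.\qedhere
\]
\end{proof}

\subsection{Convergence properties}
All limits in this section are taken along sequences $h\to0$.

\begin{proposition}[uniform convergence]\label{pro:uniform}
We have $\|G_hf\|_{L^\infty(\Omega)}\lesssim\|f\|_{L^r(\Omega)}$. If $f_h\rightharpoonup f$ in $L^r(\Omega)$, then $G_hf_h\to Gf$ uniformly.
\end{proposition}
\begin{proof}
Apply \eqref{eq:core} with $\phi=1_D$ and $v=G_hf$. Since $\psi$ is comparable to a constant on each element, $\|I_h(\psi v)\|_{L^{r'}}\lesssim\|\psi v\|_{L^{r'}}$, where $r'=r/(r-1)<n/(n-2s)$. By \eqref{eq:psi}, $\psi$ is bounded in $L^q$ for every $q<n/(n-2s)$. Hence there is $r_1<\infty$ such that
\begin{equation}\label{eq:stamp}
\|G_hf\|_{L^\infty}^2\lesssim\|f\|_{L^r}\|G_hf\|_{L^{r_1}} .
\end{equation}
This implies the first claim. If $f_h\rightharpoonup f$ in $L^r$, then $f_h\to f$ in the dual of $\tilde H^s(\Omega)$. So $G_h(f_h-f)$ tends to zero in $L^2$ and is bounded in $L^\infty$. It therefore tends to zero in $L^{r_1}$, and uniformly by \eqref{eq:stamp}.

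It remains to show that $G_hf\to Gf$ uniformly. By density we may take $f\in C_0^\infty(\Omega)$. For $\eta=Gf-I_hGf$ we have $\|\eta\|_{L^\infty}\to0$, because $Gf\in C(\R^n)$. By \eqref{eq:interp}, $\eta^*\lesssim\|\eta\|_{L^\infty}^{1-s}(\hh/\rho)^s$. Theorem~\ref{thm:barrier}, applied to a multiple of $1_D$, gives $\|R_h\eta\|_{L^\infty}\lesssim\|\eta\|_{L^\infty}^{1-s}\to0$.
\end{proof}

From here on, $X$ denotes either $L^2(\Omega)$ or $X^\sigma$. Both norms are monotone in $|f|$. By \eqref{eq:embed} and $\sigma>-1$, there is $q_0\in(1,2]$ such that, uniformly in $h$,
\begin{equation}\label{eq:X}
\|P_hf\|_X\lesssim\|f\|_X,\qquad \|f\|_{L^{q_0}(\Omega)}\lesssim\|f\|_X .
\end{equation}

\begin{lemma}[compactness]\label{lem:compact}
If $\|f_h\|_X\lesssim1$ and $f_h\rightharpoonup f$ in $L^{q_0}(\Omega)$, then $G_hf_h\to Gf$ in $L^1(\Omega)$. If $f=0$, then also $\|G_hf_h\|_X\to0$.
\end{lemma}
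\begin{proof}
For $X=L^2(\Omega)$, we have $f_h\to f$ in the dual of $\tilde H^s(\Omega)$, and $G_hf\to Gf$ in $L^2$ by Proposition~\ref{pro:uniform} and density. Both claims follow.

For $X=X^\sigma$, write $f_h=f_h'+f_h''$ with $f_h'=f_h1_{\{\delta\le\epsilon\}}$. By Proposition~\ref{pro:stab},
\[
\|G_hf_h'\|_{X^\sigma}\lesssim\sum_{d\lesssim\epsilon+h^\mu}d^{2s}\lesssim(\epsilon+h^\mu)^{2s}.
\]
By \eqref{eq:embed}, $|f_h''|\le C_\epsilon$. Thus $y_h=G_hf_h''$ converges uniformly to $G(f1_{\{\delta>\epsilon\}})$ by Proposition~\ref{pro:uniform}. Letting $h\to0$ and then $\epsilon\to0$ proves the first claim. Proposition~\ref{pro:stab}, with $s$ in place of $\sigma$, also gives $\|y_h\|_{X^s}\lesssim C_\epsilon$. For every $d_1>0$,
\[
\|y_h\|_{X^\sigma}\le d_1^{1/\mu}\|y_h\|_{X^s}+C(d_1)\|y_h\|_{L^\infty}.
\]
If $f=0$, it follows that $\|y_h\|_{X^\sigma}\to0$. The second claim follows as $\epsilon\to0$.
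\end{proof}

For $z\in\Z_{ad}$, the discrete state $u_h=\mathcal S_hz$ and the discrete adjoint state $p_h$ are the solutions of
\begin{equation}\label{eq:discrete}
u_h=G_h\big(z-a(\cdot,u_h)\big),\qquad p_h=G_h\big(L_u(\cdot,u_h)-a_u(\cdot,u_h)p_h\big).
\end{equation}
They exist and are unique because $a$ is monotone.

\begin{proposition}[semilinear equation]\label{pro:semilinear}
Let $z_h\in\Z_{ad}$ and $z_h\rightharpoonup z$ in $L^2(\Omega)$. Then the discrete state and adjoint state of $z_h$ converge uniformly to the state $u$ and the adjoint state $p$ of $z$. In particular, $\mathcal S_h(\Z_{ad})$ is bounded in $L^\infty(\Omega)$, uniformly for small $h$.
\end{proposition}
\begin{proof}
Let $\mathfrak m=\|u\|_{L^\infty}+1$ and $\tilde a(x,t)=a(x,\max\{-\mathfrak m,\min\{t,\mathfrak m\}\})$. Let $\tilde u_h$ be the discrete state of $z_h$ for the monotone function $\tilde a$. The loads $z_h-\tilde a(\cdot,\tilde u_h)$ are bounded in $L^r$. By Proposition~\ref{pro:uniform}, every subsequence of $\tilde u_h$ has a further subsequence that converges uniformly, and the limit solves $\tilde u=G(z-\tilde a(\cdot,\tilde u))$. By uniqueness, $\tilde u=u$. Hence $|\tilde u_h|\le\mathfrak m$ for small $h$, so that $u_h=\tilde u_h\to u$ uniformly.

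Since $a_u\ge0$, $p_h$ is bounded in $L^2$. Therefore $\|p_h\|_{L^\infty}\lesssim1+\|p_h\|_{L^r}\lesssim1+\|p_h\|_{L^\infty}^{1-2/r}$. So the loads of $p_h$ are bounded in $L^r$, and the same argument gives $p_h\to p$ uniformly. The last claim follows from the weak compactness of $\Z_{ad}$.
\end{proof}

\section{Finite element approximation for the optimal control problem}\label{sec:control}
\subsection{The discrete optimal control problem}
Let $\Z_{ad,h}$ be the set of admissible controls that are constant on each element and equal to $\Pi(0)$ in $\Omega\setminus\Omega_h$. The discrete problem is to minimize $j_h(z_h)=J(\mathcal S_hz_h,z_h)$ over $\Z_{ad,h}$. This is the scheme of \cite{Ot22}, since the strip $\Omega\setminus\Omega_h$ only adds a constant to the cost. A local solution $\bar z_h$, with $\bar u_h$ and $\bar p_h$ given by \eqref{eq:discrete}, satisfies $(\bar p_h+\alpha\bar z_h,z_h-\bar z_h)\ge0$ for all $z_h\in\Z_{ad,h}$. Equivalently,
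\begin{equation}\label{eq:proj}
\bar z_h=\Pi(-P_h\bar p_h/\alpha)\quad\text{a.e.\ in }\Omega .
\end{equation}

\subsection{Convergence of discretizations}
With Proposition~\ref{pro:semilinear}, the localization argument of \cite[section 7.2]{Ot22} applies in our setting.

\begin{proposition}[convergence]\label{pro:conv}
Every strict local solution $\bar z$ is the $L^2(\Omega)$-limit of local solutions $\bar z_h$ of the discrete problems.
\end{proposition}
\begin{proof}
Let $\mathcal B$ be a closed $L^2$-ball around $\bar z$ such that $\bar z$ is the only minimizer of $j$ in $\Z_{ad}\cap\mathcal B$. Taking element means of $\bar z$ gives $\hat z_h\in\Z_{ad,h}$ with $\hat z_h\to\bar z$ in $L^2$. For small $h$, let $\bar z_h$ minimize $j_h$ over the nonempty compact set $\Z_{ad,h}\cap\mathcal B$. If a subsequence converges weakly to $z$, then Proposition~\ref{pro:semilinear} gives
\[
j(z)\le\liminf j_h(\bar z_h)\le\limsup j_h(\bar z_h)\le\lim j_h(\hat z_h)=j(\bar z).
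\]
Hence $z=\bar z$ and $\|\bar z_h\|_{L^2}\to\|\bar z\|_{L^2}$. Thus $\bar z_h\to\bar z$ in $L^2$, and $\bar z_h$ lies in the interior of $\mathcal B$ for small $h$.
\end{proof}

\subsection{Error estimates}
In this section, \emph{$\bar z$ is a local solution that satisfies \eqref{eq:ssc}, and $\bar z_h$ are discrete local solutions with $\bar z_h\to\bar z$ in $L^2(\Omega)$}. We write
\[
\mathsf e_h=|\bar z-\bar z_h|+|\bar u-\bar u_h|+|\bar p-\bar p_h| .
\]

\begin{theorem}[reduction to projection errors]\label{thm:reduction}
Let $X=L^2(\Omega)$ or $X=X^\sigma$. For small $h$,
\[
\|\mathsf e_h\|_X\lesssim\epsilon_h:=\|\bar u-R_h\bar u\|_X+\|\bar p-R_h\bar p\|_X+\|\bar p-P_h\bar p\|_X .
\]
\end{theorem}
\begin{proof}
Let $m_h=\|\bar u_h-\bar u\|_X+\|\bar p_h-\bar p\|_X$. By \eqref{eq:os}, \eqref{eq:X}, and \eqref{eq:proj}, $\|\bar z_h-\bar z\|_X\lesssim m_h+\epsilon_h$. It therefore suffices to prove $m_h\lesssim\epsilon_h$. Suppose that $m_h>0$ and $\epsilon_h/m_h\to0$ along a sequence $h\to0$. Define
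\[
(y_h,\pi_h,v_h,\tilde\pi_h)=m_h^{-1}(\bar u_h-\bar u,\ \bar p_h-\bar p,\ \bar z_h-\bar z,\ P_h\bar p_h-\bar p).
\]
These functions are bounded in $X$, and $\|y_h\|_X+\|\pi_h\|_X=1$.

\step1 \emph{Linearization.} From \eqref{eq:os}, \eqref{eq:discrete}, and $R_hG=G_h$ we obtain
\begin{equation}\label{eq:lin}
\begin{aligned}
y_h&=G_hf_h^1+m_h^{-1}(R_h\bar u-\bar u),&\qquad f_h^1&=v_h-a_hy_h,\\
\pi_h&=G_hf_h^2+m_h^{-1}(R_h\bar p-\bar p),& f_h^2&=c_hy_h-a_u(\cdot,\bar u_h)\pi_h .
\end{aligned}
\end{equation}
Here $a_h$ and $c_h$ are the averages of $a_u$ and $L_{uu}-\bar pa_{uu}$ over the segment from $\bar u$ to $\bar u_h$. By Proposition~\ref{pro:semilinear}, $\bar u_h\to\bar u$ and $\bar p_h\to\bar p$ uniformly. So the coefficients $a_h$, $a_u(\cdot,\bar u_h)$, and $c_h$ are uniformly bounded, and they converge a.e.\ to $\bar a$, $\bar a$, and $\bar c$.

The loads $f_h^1,f_h^2$ are thus bounded in $X$. Along a subsequence they converge weakly in $L^{q_0}$ to some $f^1,f^2$. By Lemma~\ref{lem:compact}, $y_h\to y:=Gf^1$ and $\pi_h\to\pi:=Gf^2$ in $L^1$. Also $\tilde\pi_h=P_h\pi_h+m_h^{-1}(P_h\bar p-\bar p)\to\pi$ in $L^1$. We may assume that these three sequences converge a.e.

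\step2 \emph{The limit direction.} We have $m_h\tilde\pi_h\to0$ a.e., and $\Pi$ is piecewise affine. Hence, for a.e.\ $x$ and small $h$, $v_h(x)$ equals the directional derivative of $\Pi$ at $-\bar p(x)/\alpha$ in the direction $-\tilde\pi_h(x)/\alpha$. It follows that $v_h\to v$ a.e., where
\[
v=\begin{cases}-\pi/\alpha&\text{where }\mathfrak a<-\bar p/\alpha<\mathfrak b,\\ \max\{-\pi/\alpha,0\}&\text{where }-\bar p/\alpha=\mathfrak a,\\ \min\{-\pi/\alpha,0\}&\text{where }-\bar p/\alpha=\mathfrak b,\\ 0&\text{elsewhere.}\end{cases}
\]
Weak limits in $L^{q_0}$ agree with a.e.\ limits, so $f^1=v-\bar ay$ and $f^2=\bar cy-\bar a\pi$. In particular, $|y|+|\pi|\lesssim G(|y|+|\pi|)$. By (P1) and finitely many applications of Young's convolution inequality, $y$ and $\pi$ are bounded. Thus $y,\pi\in\tilde H^s(\Omega)$, $v\in C_{\bar z}$, and $y=y_v$.

\step3 \emph{The contradiction.} Testing the equations of $y$ and $\pi$ against each other gives $(\bar cy,y)=(\pi,v)$. Since $(\alpha v+\pi)v=0$ a.e., we get $j''(\bar z)v^2=0$. Now \eqref{eq:ssc} implies $v=0$, hence $y=\pi=0$ and $f^1=f^2=0$. Lemma~\ref{lem:compact} and \eqref{eq:lin} give $\|y_h\|_X+\|\pi_h\|_X\to0$, which contradicts the normalization.
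\end{proof}

We can now prove our main result.

\begin{theorem}[pointwise error estimates]\label{thm:main}
Let $n\ge2$, $s\in(0,1)$, and $\mu\ge1$. Let $\Omega$ be a bounded Lipschitz domain, let the meshes satisfy \eqref{eq:mesh}, and assume \textup{(A)--(C)}. Let $\bar z$ be a local solution satisfying \eqref{eq:ssc}, and let $\bar z_h$ be discrete local solutions that converge to $\bar z$ in $L^2(\Omega)$. The following hold for all sufficiently small $h$, with $\mathcal E_q$ as in \eqref{eq:rate}.
\begin{enumerate}
\item[\textup{(a)}] If $\Omega$ satisfies a uniform exterior ball condition, then
\[
\mathsf e_h(x)\lesssim h\,(\delta(x)+h^\mu)^{s-1/\mu}\qquad\text{for a.e.\ }x\in\Omega .
\]
\item[\textup{(b)}] $\|\mathsf e_h\|_{L^q(\Omega)}\lesssim\mathcal E_q(h)$ for $1\le q\le2$. Under the exterior ball condition this holds for $1\le q\le\infty$.
\item[\textup{(c)}] $\|\mathsf e_h\|_{L^\infty(\Omega')}\le C(\Omega')h$ for every $\Omega'\Subset\Omega$.
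\item[\textup{(d)}] If $0\notin[\mathfrak a,\mathfrak b]$, then $\|\bar z-\bar z_h\|_{L^\infty(\Omega)}\lesssim h$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{pro:reg} and Theorems~\ref{thm:ritz} and \ref{thm:reduction} give $\|\mathsf e_h\|_{X^\sigma}\lesssim h$. By \eqref{eq:embed}, we obtain (c) and
\[
\|\mathsf e_h\|_{L^q(\Omega\cap S_d)}\lesssim h\,d^{s+1/q-1/\mu},\qquad 1\le q\le\qq .
\]
The case $q=\infty$ is (a), because $\rho\approx\delta+h^\mu$. Summation over $h^\mu\lesssim d\lesssim1$ gives (b).

In case (d), $\Pi$ is constant near $0$. The function $\bar p$ is continuous and vanishes on $\partial\Omega$, and $P_h\bar p_h\to\bar p$ uniformly. By \eqref{eq:os} and \eqref{eq:proj}, $\bar z=\bar z_h=\Pi(0)$ in a boundary layer whose width does not depend on $h$. Hence (d) follows from (c).
\end{proof}

\begin{theorem}[rough data]\label{thm:rough}
Let $\mu=1$ and $s\ne1/2$. Under the hypotheses of Theorem~\ref{thm:main}, but without \textup{(C)}, we have $\|\mathsf e_h\|_{L^2(\Omega)}\lesssim h^{\min\{2s,1\}}$ for small $h$.
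\end{theorem}
\begin{proof}
The loads in \eqref{eq:os} belong to $L^2(\Omega)$. Combine Proposition~\ref{pro:rough} with Theorem~\ref{thm:reduction} for $X=L^2(\Omega)$.
\end{proof}

\begin{remark}[complexity]
If $\mu<n/(n-1)$, then $\#\T_h\approx h^{-n}$. For $s>1/2-1/n$, and so for every $s$ in the plane, such a $\mu\ge1$ can be chosen with $\mu>2/(1+2s)$. Theorem~\ref{thm:main} then gives the $L^2$-rate $(\#\T_h)^{-1/n}$.
\end{remark}

\section{Optimality of the estimates}\label{sec:lower}
\subsection{Lower bounds}
The next result concerns the control only. We do not claim that the bounds for the state and the adjoint state are sharp.

\begin{theorem}[lower bounds]\label{thm:lower}
Assume \textup{(A)--(C)}, the uniform exterior ball condition, and $\mathfrak a<0<\mathfrak b$. Let $\bar z$ be a local solution such that $|\bar p|\gtrsim\delta^s$ in $\Omega\cap B$, for some ball $B$ centered on $\partial\Omega$. Then, for $1\le q\le\infty$, small $h$, and every piecewise constant function $z_h$ on $\T_h$,
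\[
\|\bar z-z_h\|_{L^q(\Omega_h)}\gtrsim\mathcal E_q(h).
\]
More precisely, there are $C_2,C_3,d_0>0$ such that, for $C_2h^\mu\le d\le d_0$,
\begin{equation}\label{eq:lower}
\|\bar z-z_h\|_{L^q(\{d/C_3<\delta<C_3d\})}\gtrsim h\,d^{s+1/q-1/\mu}.
\end{equation}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:layer} with $D=\Omega$ and Proposition~\ref{pro:reg} give $|\bar p|_{\beta,x}\lesssim\delta(x)^s$. In particular, $\bar z=-\bar p/\alpha$ near $\partial\Omega$. Take a Lipschitz chart inside $B$ with inward direction $\mathbf e$. For boundary points $\xi$ in a smaller chart and small $t$, we have $\delta(\xi+t\mathbf e)\approx t$. Hence, for a fixed small $\epsilon$ and all $d\le d_0$,
\[
|\bar z(\xi+d\mathbf e)|-|\bar z(\xi+\epsilon d\mathbf e)|\gtrsim d^s .
\]
So there is a point $y$ between these two points with $|\partial_{\mathbf e}\bar z(y)|\gtrsim d^{s-1}$. Since $\beta>1$, the H\"older bound for $\nabla\bar p$ shows that this inequality persists, with the same sign, in a ball $B(y,cd)$ on which $\delta\approx d$.

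If $d\ge C_2h^\mu$ with $C_2$ large, the elements contained in $B(y,cd)$ cover $B(y,cd/2)$. On each of them, shape regularity gives
\[
\|\bar z-z_h\|_{L^q(T)}\gtrsim h_Td^{s-1}|T|^{1/q}\approx hd^{s-1/\mu}|T|^{1/q}.
\]
By varying $\xi$ we obtain at least $c'd^{1-n}$ disjoint balls of this kind, with total volume comparable to $d$. This proves \eqref{eq:lower}. The layers in \eqref{eq:lower} have bounded overlap, so summation over $d$ gives the first claim.
\end{proof}

Under the hypotheses of Theorems~\ref{thm:main} and \ref{thm:lower}, the control therefore converges with first order in $L^2$ exactly when $\mu>2/(1+2s)$, and in $L^\infty$ exactly when $\mu\ge1/s$.

\subsection{An example}
We use the manufactured solution of \cite[section 8]{Ot22}. Let $\Omega=B(0,1)$, $\alpha=1$, $\tau=\tau_\Omega=c(1-|x|^2)_+^s$, and $\bar z=\Pi(-\tau)$. Define
\[
a(x,u)=u^3-\tau(x)^3-1+\bar z(x),\qquad L(x,u)=\tfrac12\big(u-\tau(x)+3\tau(x)^3+1\big)^2 .
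\]
Conditions (A)--(C) hold, since $\delta|\nabla\tau|$ is bounded, and \eqref{eq:os} holds with $\bar u=\bar p=\tau$. Here $\bar a=3\tau^2$ and $\bar c=1-6\tau^2$. From $\|y_v\|_s^2+3(\tau^2y_v,y_v)=(v,y_v)$ we obtain
\[
j''(\bar z)v^2=\|v-y_v\|_{L^2(\Omega)}^2+2\|y_v\|_s^2>0\qquad\forall v\in L^2(\Omega)\setminus\{0\}.
\]
So \eqref{eq:ssc} holds for all $n$, $s$, $\mathfrak a$, and $\mathfrak b$, and $\bar z$ is a strict local solution.

If $\mathfrak a<0<\mathfrak b$, Theorems~\ref{thm:main} and \ref{thm:lower} give $\|\bar z-\bar z_h\|_{L^q(\Omega)}\approx\mathcal E_q(h)$ for every $q\in[1,\infty]$. The computations in \cite{Ot22} use $\mathfrak a=-0.8$ and $\mathfrak b=-0.1$. For these bounds, Theorem~\ref{thm:main}(d) gives $\|\bar z-\bar z_h\|_{L^\infty(\Omega)}\lesssim h$ for every $s$. A rate $h^{s+1/2}$ observed in this case for $s<1/2$ is thus preasymptotic. The boundary layer in which $\bar z=\mathfrak b$ has width of order $10^{-1/s}$, which practical quasi-uniform meshes do not resolve when $s$ is small.

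\end{document}
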